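# A SHORT PROOF OF EKELAND'S PRINCIPLE ALONG THE TANGENCY CURVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a real polynomial $f$ whose infimum on $\mathbb R^n$ is finite and not attained. Nguyen Thi Thao showed that a half-branch of the tangency curve formed by minimum points of $f$ on spheres contains Ekeland points and second order Palais–Smale minimizing sequences. We give one short proof of both statements, by observing that $f+\delta\|\cdot\|$ attains its minimum on this half-branch for every small $\delta>0$.

*Mathematics Subject Classification.* 14P10, 49J53.

*Key words and phrases.* Ekeland's variational principle, penalization, polynomial, tangency curve, polar curve.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a $C^2$-function with finite infimum $f^*$. By Ekeland's principle [6], each $\epsilon>0$ admits a point $v$ with

$$f(v)\le f^*+\epsilon\qquad\text{and}\qquad f(z)\ge f(v)-\epsilon\|z-v\|\quad\text{for all } z\in\mathbb R^n.$$

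We call such a $v$ an *$\epsilon$-Ekeland point*. The principle of Borwein and Preiss [3] gives, in addition, a minimizing sequence $\{v_k\}$ with $f'(v_k)\to0$ and $\liminf_k\langle f''(v_k)\omega,\omega\rangle\ge0$ for every $\omega$.

For a polynomial which does not attain its infimum, Thao [10, Theorems 3.3 and 3.5] located these points and sequences on a half-branch $\Gamma_1$ of the tangency curve. The proofs in [10], the only ones we know, use series expansions of $\Gamma_1$ and of a Lagrange multiplier, together with a gradient estimate at infinity from [7]. They continue with an arc length estimate for the first theorem, and with an analysis of the Hessian in a moving frame for the second.

Our purpose is to prove both theorems without these tools. We minimize $f+\delta\|\cdot\|$. The added term is constant on spheres, so a minimizer can be moved along its sphere onto $\Gamma_1$. The triangle inequality then gives the first theorem. The first and second derivative tests give the second, because a limit along a half-branch can be computed on any one sequence going to infinity.

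Penalization by the norm or its powers is a classical route to Ekeland's principle in finite dimensions; see Hiriart-Urruty [8] and Borwein and Lewis [2, Sections 2.1 and 7.1]. The relation between tangencies and minima on spheres is also known [7, 9, 10]. Our contribution is to combine the two.

The proof is in Section 3. Sections 4 and 5 are complements and are not needed for it. In particular, Section 4 treats the planar variants in [10], one of which requires a correction.

## 2. The tangency curve

We recall three textbook facts of semi-algebraic geometry (see [1, 5]).

- A set defined by a first order formula in semi-algebraic data is semi-algebraic (Tarski–Seidenberg).
- A semi-algebraic function on $(R,+\infty)$ is $C^2$, and either constant or strictly monotone, on some half-line $(R',+\infty)$.
- Outside a large closed ball centered at $0$, a semi-algebraic set of dimension at most one is a finite disjoint union of curves $\rho((R,+\infty))$, where $\rho$ is continuous and semi-algebraic and $\|\rho(r)\|=r$.

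These curves are the *half-branches at infinity* of the set. They are regarded as germs, so $R$ may always be increased.

**Definition 2.1.** For a polynomial $f:\mathbb R^n\to\mathbb R$, let

$$\Gamma(f):=\{x\in\mathbb R^n: f'(x)\neq0,\ \text{and } f'(x),\,x\text{ are linearly dependent}\}.$$

When this set has dimension one, it is the *tangency curve* of $f$ with respect to the origin.

**Lemma 2.2.** *Let $C$ be a half-branch at infinity, and let $v_k\in C$ satisfy $\|v_k\|\to\infty$.*

(i) *For every semi-algebraic function $h:C\to\mathbb R$, the limit $\lim_{x\in C,\|x\|\to\infty}h(x)$ exists in $[-\infty,+\infty]$ and equals $\lim_k h(v_k)$.*

(ii) *A semi-algebraic set which contains $v_k$ for all large $k$ contains every point of $C$ of sufficiently large norm.*

*Proof.* The function $h\circ\rho$ is eventually monotone, which gives (i). For (ii), apply (i) to the characteristic function of the set. □

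## 3. Polynomial functions on $\mathbb R^n$

Throughout this section, $f$ is a polynomial whose infimum $f^*$ is finite and not attained. As in [10], we suppose that $\dim\Gamma(f)=1$. Set

$$M:=\{x\in\mathbb R^n: f(x)\le f(y)\ \text{ whenever }\|y\|=\|x\|\}.$$

For $\delta>0$, the continuous function $f_\delta(x):=f(x)+\delta\|x\|$ tends to $+\infty$ as $\|x\|\to\infty$. Hence it has a global minimizer.

**Lemma 3.1.** *For any choice of global minimizers $v_\delta$ of $f_\delta$, the following hold.*

(a) *$f(v_\delta)\to f^*$ and $\|v_\delta\|\to\infty$ as $\delta\to0$.*

(b) *$f(z)\ge f(v_\delta)-\delta\|z-v_\delta\|$ for all $z\in\mathbb R^n$.*

(c) *If $v_\delta\ne0$, then*

$$f'(v_\delta)=-\delta\frac{v_\delta}{\|v_\delta\|}\qquad\text{and}\qquad \langle f''(v_\delta)\omega,\omega\rangle\ge-\delta\frac{\|\omega\|^2}{\|v_\delta\|}\quad\text{for all }\omega\in\mathbb R^n.$$

*Proof.* For every $z\in\mathbb R^n$ we have

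$$f(v_\delta)+\delta\|v_\delta\|\le f(z)+\delta\|z\|.\tag{1}$$

Thus $\limsup_{\delta\to0}f(v_\delta)\le f(z)$ for every $z$, so $f(v_\delta)\to f^*$. The minimum of $f$ on any closed ball exceeds $f^*$, so $\|v_\delta\|\to\infty$. This proves (a).

Assertion (b) follows from (1) and the triangle inequality.

At a point $x\neq0$, the norm has gradient $x/\|x\|$ and Hessian form

$$\omega\mapsto\frac{\|\omega\|^2}{\|x\|}-\frac{\langle x,\omega\rangle^2}{\|x\|^3}\le\frac{\|\omega\|^2}{\|x\|}.$$

Since $f_\delta'(v_\delta)=0$ and $f_\delta''(v_\delta)$ is positive semidefinite, we obtain (c). □

**Lemma 3.2.** *Some half-branch of $\Gamma(f)$ is contained in $M$. If $\Gamma_1$ is any such half-branch, then $v_\delta$ can be chosen on $\Gamma_1$ for all small $\delta>0$.*

*Proof.* By (1), $v_\delta\in M$. By (a) and (c), the set $M\cap\Gamma(f)$ is therefore unbounded. One of the finitely many half-branches meets $M$ in an unbounded set, and so lies in $M$ by Lemma 2.2(ii).

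Now let $\rho:(R,+\infty)\to M$ parameterize $\Gamma_1$, with $\|\rho(r)\|=r$. By (a), $\|v_\delta\|>R$ for small $\delta$. The point $w:=\rho(\|v_\delta\|)$ satisfies $\|w\|=\|v_\delta\|$, and $f(w)\le f(v_\delta)$ because $w\in M$. So $w$ also minimizes $f_\delta$. □

Fix any half-branch $\Gamma_1\subset M$ of $\Gamma(f)$, as in [10], and choose $v_\delta\in\Gamma_1$ for small $\delta$.

**Theorem 3.3** ([10, Theorem 3.3]). *Suppose that the infimum of the polynomial $f$ is finite and not attained, and let $\Gamma_1$ be as above. For each $\epsilon>0$, every point of $\Gamma_1$ of sufficiently large norm is an $\epsilon$-Ekeland point.*

*Proof.* By (a) and (b), $v_\delta\in\Gamma_1$ is an $\epsilon$-Ekeland point for all small $\delta\le\epsilon$. This is already the statement in [10]. The $\epsilon$-Ekeland points form a semi-algebraic set, so Lemma 2.2(ii) gives the rest. □

**Theorem 3.4** ([10, Theorem 3.5]). *Under the same hypotheses, as $\|x\|\to\infty$ with $x\in\Gamma_1$,*

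(i) *$f(x)\to f^*$;*

(ii) *$\|f'(x)\|\to0$;*

(iii) *for every $\omega\in\mathbb R^n$, $\langle f''(x)\omega,\omega\rangle$ has a limit in $[0,+\infty]$.*

*Proof.* By Lemma 2.2(i), the three limits exist and can be computed at $x=v_\delta$ as $\delta\to0$. By (a) and (c),

$$f(v_\delta)\to f^*,\qquad \|f'(v_\delta)\|=\delta\to0,\qquad \langle f''(v_\delta)\omega,\omega\rangle\ge-\delta\frac{\|\omega\|^2}{\|v_\delta\|}\to0.\qquad\square$$

In particular, the limit of $f$ along $\Gamma_1$ is the smallest of its limits along half-branches. In the terminology of [10], it is the smallest tangency value.

**Corollary 3.5** ([10, Corollary 3.9]). *Under the same hypotheses, each of the eigenvalues $\mu_1(x)\le\dots\le\mu_n(x)$ of $f''(x)$ has a limit in $[0,+\infty]$ along $\Gamma_1$.*

*Proof.* The functions $\mu_i$ are semi-algebraic, and $\mu_i(v_\delta)\ge-\delta/\|v_\delta\|$ by (c). Apply Lemma 2.2(i). □

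## 4. Polynomial functions on $\mathbb R^2$

In this section the polynomial $f(x,y)$ is monic of positive degree in $y$, and its infimum $f^*$ is finite and not attained. The degree in $y$ is then even. Hence $f(x,y)\to+\infty$ as $|y|\to\infty$, uniformly for bounded $x$. Vertical lines now replace spheres, and the polar curve $f_y^{-1}(0)$ replaces $\Gamma(f)$.

**Theorem 4.1.** *For such an $f$, the polar curve has a half-branch $C$ whose points minimize $f$ on their vertical lines and which has the following property. For each $\epsilon>0$, every point of $C$ of sufficiently large norm is an $\epsilon$-Ekeland point.*

*Proof.* The function $f(x,y)+\delta|x|$ has compact sublevel sets, hence a global minimizer $v_\delta$. The proofs of Lemma 3.1(a) and (b) apply with $|x|$ in place of the norm in (1). Each $v_\delta$ minimizes $f$ on its vertical line, so it lies on the polar curve. Some half-branch $C$ contains $v_\delta$ for a sequence $\delta\to0$. Both assertions follow from Lemma 2.2(ii). □

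The next proof is a condensed form of the computation in [10, Section 4].

**Theorem 4.2.** *For such an $f$, let $C$ be a half-branch of the polar curve along which $f\to f^*$ and $f_{yy}\ge0$. Then $f'\to0$ along $C$, and $f''$ is positive semidefinite and nonzero at all points of $C$ of sufficiently large norm.*

*Proof.* The leading coefficient of $f_y$ in $y$ is constant, so $|x|\to\infty$ along $C$. After replacing $x$ by $-x$ if necessary, $C$ is the graph of a semi-algebraic $C^2$-function $g$ near $+\infty$. Put $\varphi(t):=f(t,g(t))$, so that $\varphi>f^*$ and $\varphi\to f^*$.

The semi-algebraic function $\varphi'$ has a limit, which must be $0$. The sign of $\varphi''$ is eventually constant. If eventually $\varphi''\le0$, then eventually $\varphi'\ge0$ and $\varphi\le f^*$, which is impossible. So $\varphi''>0$ near $+\infty$.

On $C$ we have $f_x=\varphi'$ and $f_y=0$, whence $f'\to0$. Differentiating these two identities gives $f_{xx}+g'f_{xy}=\varphi''$ and $f_{xy}+g'f_{yy}=0$. Therefore

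$$\langle f''\omega,\omega\rangle=\varphi''\,\omega_1^2+f_{yy}\,(\omega_2-g'\omega_1)^2,$$

and the result follows. □

To compare with [10], list from bottom to top the half-branches $C_1<\dots<C_p$ on one side ($x\to+\infty$ or $x\to-\infty$) across which $f_y$ changes sign. Since $f>f^*$, a *critical cluster belonging to $f^*$* in the sense of [4] is a maximal run $C_k<\dots<C_l$ of consecutive half-branches along which $f\to f^*$.

The $C_i$ consist alternately of local minima and local maxima of $f$ on vertical lines, starting with minima. If $C_k$ consisted of maxima, then $k>1$ and $f^*<f|_{C_{k-1}}<f|_{C_k}$ on each distant vertical line, contradicting maximality. Hence $f_{yy}\ge0$ on $C_k$, and Theorem 4.2 contains [10, Theorem 4.5 and Corollary 4.8].

On the other hand, [10, Theorem 4.4] asserts that the lowest half-branch of any such cluster of odd length contains $\epsilon$-Ekeland points for all $\epsilon>0$. This is false as stated, which is why Theorem 4.1 selects its half-branch differently.

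**Example 4.3.** Put $u=x(xy-1)$ and

$$f=(u^2-1)^2+(xy-1-2y)^2+y^{12}.$$

This polynomial is monic in $y$. It is positive, because its last two terms have no common zero. On the line $x=t>0$ we have $y=t^{-1}+ut^{-2}$, and $f$ becomes

$$F_t(u)=(u^2-1)^2+t^{-2}(u-2-2u/t)^2+(t^{-1}+ut^{-2})^{12}.$$

Since $F_t^{(4)}>0$, the derivative $F_t'$ has at most three real zeros. Also $F_t\to(u^2-1)^2$ coefficientwise as $t\to+\infty$. So for large $t$ there are exactly three zeros, $F_t'$ changes sign at each, and they tend to $-1,0,1$. Along the corresponding half-branches $C_1<C_2<C_3$, $f$ tends to $0,1,0$. Thus $f^*=0$, and $C_1$ alone is a critical cluster belonging to $f^*$.

Let $v\in C_1$ have abscissa $t$, and let $z=(t,t^{-1}+t^{-2})$. Then

$$f(v)\ge(9+o(1))t^{-2},\qquad f(z)=(1+o(1))t^{-2},\qquad\|z-v\|=(2+o(1))t^{-2}.$$

Hence $f(z)<f(v)-\|z-v\|$ for large $t$. For small $\epsilon\le1$, the condition $f(v)\le\epsilon$ forces $t$ to be large. So $C_1$ contains no $\epsilon$-Ekeland point.

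## 5. Remarks

Here $f$ is again a polynomial on $\mathbb R^n$ whose infimum is finite and not attained.

**Remark 5.1.** The proof in Section 3 also gives rates. By (1), $\limsup_{\delta\to0}\delta\|v_\delta\|\le f(z)-f^*$ for every $z$, so $\delta\|v_\delta\|\to0$. Lemmas 3.1(c) and 2.2(i) then yield

$$\lim_{x\in\Gamma_1,\|x\|\to\infty}\|x\|\,\|f'(x)\|=0,\qquad \lim_{x\in\Gamma_1,\|x\|\to\infty}\|x\|^2\mu_1(x)\ge0.$$

The first relation is the estimate on $\Gamma_1$ that [10] takes from [7] as an input.

**Remark 5.2.** The assumption $\dim\Gamma(f)=1$ served only to define $\Gamma_1$. Without it, semi-algebraic choice [5, Chapter 6] still provides a semi-algebraic map $\rho$, continuous for large $r$, with $\rho(r)\in M$ and $\|\rho(r)\|=r$. Theorems 3.3 and 3.4 hold along any such curve, with the same proofs. Its points of large norm belong to $\Gamma(f)$, by Lemmas 3.1(c) and 2.2(ii).
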